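\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mas}{\mathrm{mas}}

\title{Constant-Factor Approximation for Weighted Throughput with an Active-Time Budget and Unbounded Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \(n\) preemptive jobs with time windows, processing times and weights, and a machine that may be switched on in at most \(K\) time slots.
The goal is to complete jobs of maximum total weight.
All our results concern arbitrary windows and unbounded parallelism.
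For this setting, Albers and van der Heijden obtained an \(\Omega(1/\log K)\)-approximation in pseudo-polynomial time and asked for a better ratio.
For every fixed \(\eps>0\), we give a deterministic \((1/2-\eps)\)-approximation whose running time is polynomial in the binary input length.
In time \((nK)^{O(\log K)}\), we reach the ratio \(3/5-\eps\).
If \((1+\eps)K\) slots may be used, a \((1-\eps)\)-fraction of the optimum can be obtained in polynomial time.
Only the constants can be improved for the exact budget.
On instances encoded in binary, the ratio \(4/5+\eps\) is NP-hard to achieve, and so is the ratio \(2/3+\eps\) under the Unique Games Conjecture.
\end{abstract}

\section{Introduction}
A machine that runs many jobs in parallel often costs the same whether it is lightly or heavily loaded.
Its operator then pays for the time during which it is switched on.
The active-time model of Chang, Gabow and Khuller \cite{CGK} captures this cost.
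When the operator can only afford a fixed amount of active time, some jobs have to be rejected, and the remaining ones should share their time slots as much as possible.

Formally, the input is a budget \(K\ge2\) and a set \(J\) of \(n\) jobs.
Job \(j\) has a window \(W_j=\{r_j,\dots,d_j\}\) of integer time slots, an integer processing time \(p_j\) and a weight \(w_j\ge0\).
We may assume \(1\le p_j\le\min\{K,|W_j|\}\).
An active slot processes one unit each of up to \(m\) different jobs.
This paper treats \emph{unbounded parallelism}, that is, \(m=\infty\).
A schedule is then just a set \(A\) of active slots, and \(A\) \emph{completes} \(j\) if \(|A\cap W_j|\ge p_j\).
We write \(\val(A)\) for the weight of the completed jobs and \(\OPT\) for the maximum of \(\val(A)\) subject to \(|A|\le K\).
When numbers are encoded in binary, \(A\) is output as a list of intervals.

If all jobs must be completed, a greedy rule minimizes the active time for \(m=\infty\) \cite{CKM}.
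The budgeted problem can be solved exactly for unit processing times \cite{CGK}.
Chau and Li \cite{CL} proposed throughput maximization as a research direction, and Albers and van der Heijden \cite{AH} took it up for arbitrary processing times.
For \(m=\infty\), they proved that the problem is NP-hard and has no FPTAS unless \(\mathrm P=\mathrm{NP}\).
They also achieved the ratio \((1-e^{-1/8})/(\lceil\log K\rceil+1)\) in time polynomial in \(n\) and \(K\), and they named its improvement as their first open question.
We are not aware of a better ratio, or of an earlier result that excludes a PTAS.

\subsection{Related work}
Three lines of work outside of scheduling are close to our problem or to our methods.

\subsubsection{The highway problem}
Grandoni and Rothvoss \cite{GR} obtained a PTAS for the highway problem.
They dissect an optimal solution at random and recover the dissection by dynamic programming.
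They also sketch an application to maximum feasible subsystems of interval matrices, where constraints may be violated slightly.
Lemma~\ref{lem:dp} adapts their method.
The additional difficulty in our problem is that neither the processing times nor the budget may be violated.

\subsubsection{Interval multicover}
Exchanging the roles of slots and windows gives Maximum Interval Multicover, where \(K\) intervals are selected to meet the demands of points.
Alimi et al.\ \cite{AMPR} recently gave a PTAS for it.
Theorem~\ref{thm:hard} shows that the two problems differ in their approximability.

\subsubsection{Digraph ordering}
Our lower bounds start from the hardness of Maximum Acyclic Subgraph, due to Guruswami et al.\ \cite{GHMRC} and to Bhangale and Khot \cite{BK}.
The first of these results assumes the Unique Games Conjecture (UGC).
A proof of the conjecture has been announced \cite{UG}, and we keep it as an explicit hypothesis.
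Acyclic constructions with arcs at many scales appear in \cite{CMM,GHMRC,Lee}.
Independent rounding of difference constraints, which we use in Section~\ref{sec:qp}, was analyzed by Grandoni et al.\ \cite{GKW} and Kenkre et al.\ \cite{KPPS}.

\subsection{Our contributions}
We show that, unless \(\mathrm P=\mathrm{NP}\), the best polynomial-time ratio for \(m=\infty\) is a constant smaller than one.
In the following table, \(\eps>0\) is fixed and the exponents depend on \(\eps\).
All algorithms are deterministic.
\begin{center}
\begin{tabular}{llll}
\hline
Active slots & Ratio & Result & Reference\\
\hline
\(K\) & \(\Omega(1/\log K)\) & \(\mathrm{poly}(n,K)\) time & \cite{AH}\\
\hline
\(K\) & \(1/2-\eps\) & polynomial time, binary input & Theorem~\ref{thm:half}\\
\(K\) & \(3/5-\eps\) & \((nK)^{O(\log K)}\) time & Theorem~\ref{thm:qp}\\
\(K\) & \(2/3+\eps\) & NP-hard under the UGC, binary input & Theorem~\ref{thm:hard}\\
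\(K\) & \(4/5+\eps\) & NP-hard, binary input & Theorem~\ref{thm:hard}\\
\((1+\eps)K\) & \(1-\eps\) & polynomial time, binary input & Theorem~\ref{thm:aug}\\
\hline
\end{tabular}
\end{center}

The logarithm in \cite{AH} comes from keeping a single class of similar processing times.
We first serve all classes at once, at the price of a few additional slots.
These slots can be taken from one short stretch of an optimal schedule.
Almost all the weight that this puts at risk belongs to jobs whose windows contain the whole stretch, and such jobs can be handled exactly.
This gives the ratio \(1/2-\eps\).
To go beyond it, we build schedules that serve both kinds of jobs by rounding a linear program.

Section~\ref{sec:hard} contains the lower bounds.
Section~\ref{sec:aug} treats the augmented budget, and Sections~\ref{sec:half} and~\ref{sec:qp} present the two algorithms for the exact budget.

\section{Hardness of approximation}\label{sec:hard}
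Let \(G=(V,E)\) be a digraph without loops whose nonnegative arc weights sum to one.
The \emph{value} of a labeling \(\pi:V\to\mathbb Z\) is the weight of the arcs \((v,v')\) with \(\pi(v)<\pi(v')\).
Maximum Acyclic Subgraph asks for the largest value \(\mas(G)\).
Any vertex order or its reverse has value at least \(1/2\).
We use two known results, which hold for every \(\gamma>0\).
\begin{itemize}
\item It is NP-hard to approximate Maximum Acyclic Subgraph within \(2/3+\gamma\) \cite{BK}.
\item Under the UGC, it is NP-hard to distinguish \(\mas(G)\ge1-\gamma\) from \(\mas(G)\le1/2+\gamma\) \cite{GHMRC}.
\end{itemize}

As in the reduction of \cite{AH}, the number of active slots before a given time encodes a label, and a job compares two labels.
Windows only point forward in time, so we use many copies of \(V\).
A schedule could then cheat by increasing the labels from copy to copy.
We penalize large labels by guard jobs.
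Very negative labels are controlled without further jobs, because the number of active slots in a prefix is nonnegative and nondecreasing.

\begin{lemma}\label{lem:reduction}
Fix \(\gamma>0\).
Given \(G\) and a positive integer \(Q\le|V|\), one can construct in polynomial time a binary-encoded instance with \(m=\infty\) and the following properties.
\begin{enumerate}
\item If a labeling \(V\to\{0,\dots,Q-1\}\) has value \(c\), then \(\OPT\ge c+1/2\).
\item From any set \(A\) of at most \(K\) slots, a labeling of value at least \(\val(A)-1/2-4\gamma\) can be computed in polynomial time.
\end{enumerate}
For constant \(Q\), the budget and the time horizon are polynomial in \(|V|\).
\end{lemma}
\begin{proof}
\emph{Construction.}
Let \(L=\lceil1/\gamma\rceil\) and \(h=\lceil\ln(Q+3)/\gamma^2\rceil\).
A \emph{site} is a pair \((y,v)\in\{0,1\}^{Lh}\times V\).
Number the sites \(1,\dots,N\) in lexicographic order, and note that \(N\) is polynomial in \(|V|\).
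For \(1\le\ell\le L+1\), an \emph{\(\ell\)-block} is a maximal set of sites whose strings share their first \((\ell-1)h\) bits.
Define recursively
\[
b_1=1,\qquad u_{i,\ell}=b_{\text{first site of the \(\ell\)-block of }i},\qquad b_{i+1}=b_i+Q\,u_{i,L}.
\]
Then \(u_{i,1}\le\dots\le u_{i,L+1}\).
The budget is \(K=b_{N+1}\).
Each \(L\)-block multiplies \(b\) by \(1+Q2^h|V|\), and there are \(2^{(L-1)h}\) such blocks.
So \(K\) has polynomially many bits, and \(K\) itself is polynomial if \(Q\) is constant.
Put \(t_{i,\ell}=((i-1)L+\ell)K\) for \(1\le\ell\le L\), and \(T=(NL+1)K\).

The jobs are described by a random experiment.
Choose a depth \(\kappa\in\{1,\dots,Lh\}\) and a prefix \(z\in\{0,1\}^{\kappa-1}\) uniformly, and let \(\ell=\lceil\kappa/h\rceil\).
Independently choose uniform extensions \(y\) of \(z0\) and \(y'\) of \(z1\), and an arc \((v,v')\) according to its weight.
The sites \(i=(y,v)\) and \(i'=(y',v')\) lie in the same \(\ell\)-block, so they have the same unit \(u=u_{i,\ell}=u_{i',\ell}\).
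Moreover, \(i\) precedes the \((\ell+1)\)-block of \(i'\), and hence
\begin{equation}\label{eq:cap}
b_i\le u_{i',\ell+1}.
\end{equation}
For each outcome, of probability \(\omega\) say, we create two jobs.
\begin{itemize}
\item The \emph{arc job} has window \((t_{i,\ell},t_{i',\ell}]\), processing time \(b_{i'}-b_i+u\) and weight \(\omega\).
\item The \emph{guard job} has window \((t_{i',\ell},T]\), processing time \(K-b_{i'}-(Q-1)u\ge1\) and weight \(\omega/2\).
\end{itemize}
For \(A\subseteq[1,T]\) with \(|A|\le K\), let \(x_{i,\ell}=|A\cap[1,t_{i,\ell}]|-b_i\).
The arc job is completed exactly when \(x_{i',\ell}\ge x_{i,\ell}+u\).
The guard job requires \(x_{i',\ell}\le(Q-1)u\), and this condition is sufficient if \(|A|=K\).

\emph{Property 1.}
Given \(\pi\), prescribe \(x_{i,\ell}=\pi(v)u_{i,\ell}\) for each site \(i=(y,v)\).
The resulting prefix counts are nondecreasing in time and at most \(K\).
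Consecutive times \(t_{i,\ell}\) are \(K\) slots apart, so a set of exactly \(K\) slots realizes these counts.
It completes all guard jobs and arc jobs of weight \(c\).

\emph{Property 2.}
Let \(\pi_{i,\ell}\) be \(\lfloor x_{i,\ell}/u_{i,\ell}\rfloor\), truncated to the range \(\{-2,\dots,Q\}\).
Call \((i,\ell)\) \emph{exceptional} if \(-u_{i,\ell+1}\le x_{i,\ell}<-u_{i,\ell}\).
A site is exceptional for at most one level.
Indeed, if \((i,\ell')\) is exceptional and \(\ell<\ell'\), then \(x_{i,\ell}\le x_{i,\ell'}<-u_{i,\ell'}\le-u_{i,\ell+1}\).
In the experiment, \(\ell\) is uniform, and given \(\kappa\) the string \(y'\) is uniform on half of all strings.
So \((i',\ell)\) is exceptional with probability at most \(2/L\le2\gamma\).

Suppose that the arc job of an outcome is completed.
Then \(\pi_{i,\ell}<\pi_{i',\ell}\), or both labels are \(Q\), or both are \(-2\).
In the second case, the guard job is not completed.
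In the third case, \(-u>x_{i',\ell}>x_{i,\ell}\ge-b_i\), so \((i',\ell)\) is exceptional by \eqref{eq:cap}.
Let \(\varphi(a,a')\) be \(1\), \(1/2\) or \(0\) according to whether \(a<a'\), \(a=a'\) or \(a>a'\).
We have shown that
\begin{equation}\label{eq:sound}
\val(A)\le\tfrac12+\mathbb E\,\varphi(\pi_{i,\ell},\pi_{i',\ell})+2\gamma.
\end{equation}

It remains to remove the difference between the two copies, which we do by a standard entropy argument.
Let \(\mu^\ell_{z,v}\) be the distribution of \(\pi_{(y,v),\ell}\) for a uniform extension \(y\) of \(z\).
It is the average of \(\mu^\ell_{z0,v}\) and \(\mu^\ell_{z1,v}\), so it has the same total variation distance \(\theta_{z,v}\) from both.
With \(\mathrm H\) denoting entropy in nats, Pinsker's inequality gives
\[
2\theta_{z,v}^2\le \mathrm H(\mu^\ell_{z,v})-\tfrac12\mathrm H(\mu^\ell_{z0,v})-\tfrac12\mathrm H(\mu^\ell_{z1,v}).
\]
Fix \(v\) and \(\ell\), average over \(z\), and sum over the \(h\) depths of level \(\ell\).
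The right-hand side telescopes to at most \(\ln(Q+3)\).
Thus \(\mathbb E\,\theta_{z,v}^2\le\gamma^2\) and \(\mathbb E\,\theta_{z,v}\le\gamma\).

Given \(z\) and the arc, the labels in \eqref{eq:sound} are independent with distributions \(\mu^\ell_{z0,v}\) and \(\mu^\ell_{z1,v'}\).
Replacing these by \(\mu^\ell_{z,v}\) and \(\mu^\ell_{z,v'}\) changes the overall expectation by at most \(2\gamma\).
So for some \(z\), drawing each \(\pi(v)\) independently from \(\mu^\ell_{z,v}\) gives \(\mathbb E\,\varphi(\pi(v),\pi(v'))\ge\val(A)-1/2-4\gamma\) on a random arc.
We try all \(z\) and fix the labels by conditional expectations.
Breaking ties by the better of a fixed order and its reverse gains at least half of the tied weight.
\end{proof}

\begin{theorem}\label{thm:hard}
Let \(\eps>0\).
For \(m=\infty\) and binary input, it is NP-hard to approximate the weighted throughput within \(4/5+\eps\).
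Under the UGC, it is NP-hard to approximate it within \(2/3+\eps\).
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduction} with \(Q=|V|\).
Under the UGC, it is NP-hard to distinguish \(\OPT\ge3/2-\gamma\) from \(\OPT\le1+5\gamma\).
A small \(\gamma\) gives the second claim.

For the first claim, let \(\gamma=\eps/8\) and \(M=\mas(G)\in[1/2,1]\).
A \((4/5+\eps)\)-approximation yields a labeling of value
\[
X\ge(\tfrac45+\eps)(M+\tfrac12)-\tfrac12-\tfrac\eps2\ge\tfrac45M-\tfrac1{10}+\tfrac\eps2 .
\]
A labeling of value \(1/2\) is always available, and \(\max\{X,\frac12\}\ge\frac56X+\frac1{12}\ge(\frac23+\frac{5\eps}{12})M\).
Achieving this is NP-hard.
\end{proof}

It is implicit in \cite{GHMRC} that a constant number of labels suffices in the first case of their gap, see \cite[Section~1.1]{KPPS}.
With that form of their result, Lemma~\ref{lem:reduction} gives the bound \(2/3+\eps\) for polynomially bounded \(K\) as well.

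\section{General intervals with an augmented budget}\label{sec:aug}
Cut the time line before every release time and after every deadline.
This leaves fewer than \(2n\) bounded pieces, which we call \emph{atoms}.
Only the number of active slots in each atom matters.
As in \cite[Lemma~1]{AH}, we may therefore shorten every atom to at most \(K\) slots and work on a horizon \([1,T]\) with \(T\le2nK\).
If \(T\le K\), we activate everything.
Otherwise, we fix an optimal set \(A^*\subseteq[1,T]\) with exactly \(K\) slots.

We first observe that a job which is almost completed can be finished at little cost.

\begin{lemma}[Padding]\label{lem:pad}
Given a set \(A\) and an integer \(q\ge1\), one can compute in time polynomial in \(|A|\) a set \(A'\supseteq A\) with \(|A'|\le(1+2/q)|A|\) that completes every job with \(|A\cap W_j|\ge\frac q{q+1}p_j\).
\end{lemma}
\begin{proof}
Select every \(q\)-th slot of \(A\).
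For each selected slot \(t\) in turn, activate the nearest currently inactive slot on each side of \(t\).
A window that contains \(t\) and is not yet fully active gains at least one slot in this step.
If \(c=|A\cap W_j|\), then \(W_j\) contains at least \(\lfloor c/q\rfloor\) selected slots.
The hypothesis says that the integer \(p_j-c\) is at most \(c/q\).
So \(W_j\) gains \(p_j-c\) slots or becomes fully active, and \(j\) is completed in either case.
\end{proof}

The next lemma uses the randomized dissection of \cite{GR}.

\begin{lemma}\label{lem:dp}
Fix \(\delta=2^{-b}\) for an integer \(b\ge1\).
In time polynomial in \(n\) and \(K\), one can find a set \(A\) with \(|A|\le K\) such that the jobs with \(|A\cap W_j|\ge(1-\delta)p_j\) have weight at least \((1-\delta)\OPT\).
\end{lemma}
\begin{proof}
Let \(g=(b+3)/\delta\) and \(D=2^g+1\).
A state \((I,k)\) consists of an interval \(I\subseteq[1,T]\) and its number \(k\le\min\{K,|I|\}\) of active slots.
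The state is \emph{pure} if \(k\in\{0,|I|\}\).
Set \(\mathrm{DP}(I,0)=0\), and let \(\mathrm{DP}(I,|I|)\) be the weight of all jobs with \(W_j\subseteq I\).
A \emph{split} of any other state partitions \(I\) into at least \(2\) and at most \(D\) intervals \(I_i\), with counts \(k_i\le|I_i|\) that sum to \(k\).
The split \emph{certifies} job \(j\) if \(W_j\) lies in \(I\) but in no single \(I_i\), and
\begin{equation}\label{eq:cert}
\sum_i\max\{0,\,k_i-|I_i\setminus W_j|\}\ge(1-\delta)p_j .
\end{equation}
Let \(\mathrm{DP}(I,k)\) be the maximum, over all splits, of the certified weight plus \(\sum_i\mathrm{DP}(I_i,k_i)\).
The table takes \((nK)^{O(D)}\) time to fill, and backtracking from \(([1,T],K)\) gives a set \(A\) of \(K\) slots.
No job is counted twice.
The \(i\)-th term in \eqref{eq:cert} is a lower bound on \(|A\cap I_i\cap W_j|\), so every counted job has \(|A\cap W_j|\ge(1-\delta)p_j\).
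This lower bound is exact if \((I_i,k_i)\) is pure, or if \(I_i\) is contained in or disjoint from \(W_j\).

We now exhibit splits of large value.
Choose \(\rho\in\{0,\dots,g-1\}\) uniformly and let \(s_i=2^{\rho+ig}\) for \(0\le i\le h\), where \(2^{hg}\ge K\).
Choose \(\sigma\in\{0,\dots,s_h-1\}\) uniformly.
On level \(i\), cut the horizon directly after the \(k\)-th slot of \(A^*\) whenever \(k\equiv\sigma\pmod{s_i}\).
The resulting partitions are nested, and a piece of level \(i\) contains at most \(s_i\) slots of \(A^*\).
The horizon consists of at most two pieces of level \(h\).
A piece of level \(i\ge1\) consists of at most \(D\) pieces of level \(i-1\), and a piece of level \(0\) consists of at most \(D\) pure intervals.
If we skip trivial partitions and stop at pure states, this is a valid system of splits.

Let \(j\) be a job with \(c=|A^*\cap W_j|\ge p_j\), and let \(s_i\) be the smallest size that exceeds \(\delta c/2\).
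Suppose that \(W_j\) lies in one piece of level \(i\).
If it lies in a pure state, it is counted there.
Otherwise, it is first divided by a split whose parts are pure or have at most \(\delta c/2\) active slots.
At most two terms in \eqref{eq:cert} are inexact, so the sum is at least \((1-\delta)c\), and \(j\) is certified.

Given \(\rho\), the probability that level \(i\) cuts \(W_j\) is at most \(c/s_i\).
Let \(f\ge0\) be the least integer with \(2^f>\delta c/2\).
Then \(s_i=2^{f+v}\), where \(v\) is uniform in \(\{0,\dots,g-1\}\).
Hence \(j\) fails to be counted with probability at most
\[
\frac1g\sum_{v\ge0}\min\{1,2^{b+1-v}\}=\frac{b+3}g=\delta .
\]
Some choice of \(\rho\) and \(\sigma\) therefore shows \(\mathrm{DP}([1,T],K)\ge(1-\delta)\OPT\).
\end{proof}

\begin{theorem}\label{thm:aug}
Let \(m=\infty\) and fix \(\eps\in(0,1)\).
A set of at most \((1+\eps)K\) slots with value at least \((1-\eps)\OPT\) can be computed in time polynomial in the binary input length.
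\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dp} with \(\delta\le\eps/3\), and then Lemma~\ref{lem:pad} with \(q=1/\delta-1\).
As \(2/q\le\eps\), this gives the desired set in time polynomial in \(n\) and \(K\).

To remove the dependence on \(K\), let \(u=\lfloor\eps K/(4n^2)\rfloor\).
If \(u=0\), then \(K<4n^2/\eps\) and we are done.
Otherwise, replace each atom of length \(\lambda\) by \(\lfloor\lambda/u\rfloor\) slots, each of which stands for \(u\) original slots.
Use the budget \(K'=\lfloor K/u\rfloor\le8n^2/\eps\) and the processing times \(p'_j=\lceil p_j/u\rceil-2n\).
Jobs with \(p'_j\le0\) count as completed by every set.
Divide the number of slots of \(A^*\) in each atom by \(u\) and round down.
Every window loses less than \(2n\) by rounding, so the new instance has optimum at least \(\OPT\).

Solve the new instance as above with accuracy \(\eps/2\), and translate the result back.
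This uses at most \((1+\eps/2)K\) slots.
Each job that was completed in the new instance lacks at most \(2nu\) slots.
We activate these separately for each job, at a total cost of at most \(2n^2u\le\eps K/2\).
\end{proof}

If all jobs are small compared to the budget, we can even save slots.

\begin{corollary}\label{cor:small}
Fix \(\eps\in(0,1/5)\) and suppose that \(p_j\le\eps K\) for all \(j\).
Then a set of at most \((1-\eps)K\) slots with value at least \((1-5\eps)\OPT\) can be computed in polynomial time.
\end{corollary}
\begin{proof}
Take an optimal set with exactly \(K\) slots, and assign to each completed job \(p_j\) slots that are consecutive within this set.
Order the set cyclically and delete \(\lceil2\eps K\rceil\le3\eps K\) consecutive elements, starting at a random one.
A job loses an assigned slot with probability at most \(4\eps\).
So the optimum for the budget \(K-\lceil2\eps K\rceil\) is at least \((1-4\eps)\OPT\).
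Apply Theorem~\ref{thm:aug} with this budget.
\end{proof}

\section{A polynomial-time algorithm for the exact budget}\label{sec:half}
We now pay for the additional slots.
The following shifting argument, in the style of \cite{HM}, finds a place to take them from.

\begin{lemma}[Core]\label{lem:core}
Let \(1/\eps\) be an integer with \(K\ge1/\eps\).
There is an interval \(C\) with \(|A^*\cap C|=\lfloor\eps K\rfloor\ge\eps K/2\) such that the jobs completed by \(A^*\) whose windows meet \(C\) without containing it have weight at most \(2\eps\OPT\).
\end{lemma}
\begin{proof}
Take \(1/\eps\) disjoint intervals with \(\lfloor\eps K\rfloor\) slots of \(A^*\) each.
A window meets at most two of them without containing them.
The claim follows by averaging.
\end{proof}

We call \(C\) the \emph{core}.
A job is a \emph{cross job} if its window contains \(C\).
The next lemma is the compression argument of \cite[Lemma~4]{AH}, which only needs a common slot.

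\begin{lemma}\label{lem:block}
In polynomial time, one can find \(K\) consecutive slots whose value is at least the weight of the cross jobs completed by \(A^*\).
\end{lemma}
\begin{proof}
Fix \(\tau\in C\), and let \(A^*\) have \(k\) slots before \(\tau\).
A window \(W_j\ni\tau\) contains at most \(\min\{k,\tau-r_j\}+\min\{K-k,d_j-\tau+1\}\) slots of \(A^*\).
It contains exactly this many of the \(K\) consecutive slots starting at \(\tau-k\).
So it suffices to find the best block of \(K\) consecutive slots.
The block starting at \(s\) completes \(j\) if and only if \(r_j+p_j-K\le s\le d_j-p_j+1\), and we try the \(n\) lower bounds as values of \(s\).
\end{proof}

\begin{theorem}\label{thm:half}
For \(m=\infty\) and every fixed \(\eps>0\), there is a deterministic algorithm that uses at most \(K\) slots, achieves value at least \((1/2-\eps)\OPT\), and runs in time polynomial in the binary input length.
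\end{theorem}
\begin{proof}
Assume that \(1/\eps\ge2\) is an integer.
If \(K<1/\eps\), enumerate all sets of at most \(K\) slots in \([1,T]\).
Otherwise, compute two sets.
The first is the block of Lemma~\ref{lem:block}.
The second comes from Theorem~\ref{thm:aug} with budget \(K-\lfloor\eps K\rfloor\) and accuracy \(\eps/2\).
It has at most \((1+\eps/2)(1-\eps/2)K\le K\) slots and value at least \((1-\eps/2)\val(A^*\setminus C)\).

A job completed by \(A^*\) whose window avoids \(C\) is also completed by \(A^*\setminus C\).
By Lemma~\ref{lem:core}, the two values sum to at least \((1-\eps/2)(1-2\eps)\OPT\ge(1-3\eps)\OPT\).
Return the better set and rescale \(\eps\).
\end{proof}

\section{A quasi-polynomial algorithm with ratio \texorpdfstring{\(3/5-\eps\)}{3/5 - epsilon}}\label{sec:qp}
The previous algorithm chooses between the cross jobs and all other jobs.
In this section, we divide the other jobs into short and long ones.
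We then construct five schedules, two of them equal, such that each of the three classes contributes three times its share in total.

Let \(1/\eps\ge200\) be a multiple of \(4\).
As before, we may assume \(K\ge1/\eps\), and we fix a core \(C\subseteq[1,T]\).
The rest of the horizon forms two \emph{sides} \(a\in\{1,2\}\).
We number the slots of side \(a\) by \(1,\dots,T_a\), from the end of the horizon towards the core.
The \emph{profile} \(x_a(t)\) of a set is its number of slots among the first \(t\) slots of side \(a\).
Let \(x_a^*\) be the profile of \(A^*\), and let \(K_a=x^*_a(T_a)\).
The \emph{rank} of a slot \(t\in A^*\) on side \(a\) is \(x_a^*(t)\).

The window of a cross job \(j\) omits the first \(s_1\) slots of side \(1\) and the first \(s_2\) slots of side \(2\), for some \(s_1,s_2\ge0\).
A set of exactly \(K\) slots in \([1,T]\) completes \(j\) if and only if
\begin{equation}\label{eq:cross}
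x_1(s_1)+x_2(s_2)\le K-p_j .
\end{equation}
Cross jobs therefore prefer low profiles.

For parameters \(0<\delta\le\eps^4\) and \(\sigma\in[0,1)\), call the integers \(\lfloor e^{\delta(i+\sigma)}\rfloor\), \(i=0,1,\dots\), \emph{marks}.
The smallest mark is \(1\).
Let \(g(k)\) be the number of integers strictly between a mark \(k\) and the next mark.
That next mark is \(\lfloor e^\delta y\rfloor\) for some \(y\in[k,k+1)\), and so
\begin{equation}\label{eq:gap}
\delta k-2\le g(k)\le4\delta k .
\end{equation}
A slot of \(A^*\) on a side is \emph{marked} if its rank is a mark.
The \emph{cell} of \(k\) consists of the slots after the marked slot of rank \(k\) and before the next marked slot, or before the core if there is none.
It contains at most \(g(k)\) slots of \(A^*\), with equality if a marked slot follows it.

\begin{definition}[Short and long jobs]
Let the window of job \(j\) lie within one side.
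The job is \emph{short} if \(W_j\) lies in the cell of some \(k\) and \(p_j\le\eps g(k)\).
It is \emph{long} if \(W_j\) contains marked slots of ranks \(k\le k'\) with \(k'-k+1\ge(1-16\eps^2)p_j\).
\end{definition}

The classes of cross, short and long jobs are disjoint.
They cover almost all of the optimum.

\begin{lemma}\label{lem:classes}
For some \(\delta\in\{\eps^{4i}:1\le i\le1/\eps\}\) and some \(\sigma\), the cross, short and long jobs completed by \(A^*\) have weight at least \((1-4\eps)\OPT\).
\end{lemma}
\begin{proof}
Choose \(\delta\) and \(\sigma\) uniformly and independently.
By Lemma~\ref{lem:core}, it suffices to show that a completed job \(j\) within one side is short or long with probability at least \(1-2\eps\).
Let \(W_j\) contain the ranks \(\alpha,\dots,\beta\).
Put \(c=\beta-\alpha+1\ge p_j\) and \(\lambda=\ln((\beta+1)/\alpha)\).
The window contains a marked slot exactly when \([\ln\alpha,\ln\alpha+\lambda)\) contains a point \(\delta(i+\sigma)\).
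The ranges \((\eps^2\delta,\delta/\eps^2)\) are disjoint for different \(\delta\), so \(\lambda\) lies in the chosen range with probability at most \(\eps\).

Suppose that \(\lambda\ge\delta/\eps^2\).
Then \(W_j\) contains a marked slot, and \(c=(\beta+1)(1-e^{-\lambda})\ge\beta\delta/(2\eps^2)\).
By \eqref{eq:gap}, at most \(8\delta\beta\le16\eps^2c\) of its ranks lie before its first mark or after its last mark.
So \(j\) is long.

Suppose that \(\lambda\le\eps^2\delta\).
With probability at least \(1-\eps^2\), the window contains no marked slot.
It then lies in the cell of some \(k\) with \(\alpha\le k+g(k)\le2k\), and \(c=\alpha(e^\lambda-1)\le4\eps^2\delta k\).
Since \(c\ge1\), this forces \(\delta k\ge4\), and \eqref{eq:gap} gives \(g(k)\ge\delta k/2\).
Hence \(p_j\le c\le8\eps^2g(k)\le\eps g(k)\), and \(j\) is short.
\end{proof}

Fix such \(\delta\) and \(\sigma\).
The algorithm guesses \(C\), \(K_1\), \(K_2\), and all marked slots together with their numbers \(k\) and \(g(k)\).
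On each side, and for \(0\le i\le\lceil\log_2K\rceil\), it also guesses the \(2^i\)-th inactive slot counted from the core, if there is one.
These are \(O(\log K)\) integers of size at most \(T\).
From now on, we assume that the guess is correct.

The \emph{checkpoints} of side \(a\) are \(0\), \(T_a\), and the positions \(t-1\) and \(t\) for each guessed slot \(t\).
The guess determines \(x_a^*\) at all checkpoints.
A profile is \emph{consistent} if it agrees with \(x_a^*\) there.
Let \(\underline x_a(t)\) and \(\underline x_a(t)+\Delta_a(t)\) be the smallest and the largest value at \(t\) of a consistent profile.

We deal with the short jobs first.
In each cell, apply Corollary~\ref{cor:small} to its short jobs with budget \(g(k)\), and drop any slots outside the cell.
Let \(B_a\) be the union of the resulting sets on side \(a\).
It has at most \((1-\eps)g(k)\) slots in the cell of \(k\).
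Let \(S\) be the weight of the short jobs completed by \(B_1\cup B_2\).
Then \(S\) is at least \(1-5\eps\) times the weight of the short jobs completed by \(A^*\).
We extend these sets in two different ways.

\begin{lemma}[High set]\label{lem:high}
One can compute a set \(H\supseteq B_1\cup B_2\) of at most \(K\) slots that completes all long jobs.
\end{lemma}
\begin{proof}
Add the marked slots to \(B_1\cup B_2\).
Fill each cell that is followed by a marked slot up to \(g(k)\) active slots.
Now every long job has at least \((1-16\eps^2)p_j\) active slots in its window.
By \eqref{eq:gap}, side \(a\) has at most \((1+4\delta)K_a\) active slots, and the core has none.
Apply Lemma~\ref{lem:pad} with \(q=1/(16\eps^2)-1\).
Since \(K_1+K_2\le(1-\eps/2)K\), the result has at most \((1+64\eps^2)(1+4\delta)(1-\eps/2)K\le K\) slots.
\end{proof}

\begin{lemma}[Low sets]\label{lem:low}
One can compute a set \(L_a\supseteq B_a\) of exactly \(K_a\) slots of side \(a\) whose profile is at most \(\underline x_a(t)-\Delta_a(t)\) at every position \(t\).
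\end{lemma}
\begin{proof}
We first verify the bound for \(B_a\).
If no marked slot lies at or before \(t\), then all three quantities are zero.
Otherwise, let \(k\) be the rank of the last such slot.
Every consistent profile has a value between \(k\) and \(k+g(k)\) at \(t\), so \(\underline x_a(t)-\Delta_a(t)\ge(1-4\delta)k\).
The profile of \(B_a\) at \(t\) is at most \((1-\eps)(k+g(k))\le(1-\eps)(1+4\delta)k\le(1-4\delta)k\).
In particular, \(|B_a|\le K_a\).

Obtain \(L_a\) by adding the \(K_a-|B_a|\) inactive slots of side \(a\) that are closest to the core.
If this changes the profile at \(t\), then all slots after \(t\) are active, and the new value is \(f=K_a-(T_a-t)\).
A consistent profile \(x\) has \(x(t)-f\) inactive slots after \(t\).
Because of the guessed inactive slots, these numbers are all zero, or all in one range \([2^i,2^{i+1})\), or all at least \(K\).
In each case, their spread \(\Delta_a(t)\) is at most their minimum \(\underline x_a(t)-f\).
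This is the required bound on \(f\).
\end{proof}

Next, we write a linear program for the long jobs and the cross jobs.
The variable \(\xi_a(t,k)\in[0,1]\) represents the statement \(x_a(t)\ge k\).
We set it to \(1\) for \(k\le0\) and to \(0\) for \(k>K_a\).
At the checkpoints, we fix it to its value for \(x_a^*\).
Each long or cross job has a variable \(z_j\in[0,1]\).
We maximize \(\sum_jw_jz_j\) subject to the following constraints for \(0\le k\le K\):
\begin{align}
&\xi_a(t,k+1)\le\xi_a(t-1,k)\le\xi_a(t,k) &&\text{for }a\in\{1,2\},\ 1\le t\le T_a,\label{lp:path}\\
&z_j\le1-\xi_a(s,k)+\xi_a(d,k+p_j) &&\text{for long \(j\) with window \((s,d]\) on side \(a\)},\label{lp:long}\\
&z_j\le2-\xi_1(s_1,k)-\xi_2(s_2,K-p_j+1-k) &&\text{for cross \(j\) with \(s_1,s_2\) as in \eqref{eq:cross}}.\label{lp:cross}
\end{align}
The set \(A^*\) gives a feasible solution with \(z_j=1\) for the jobs that it completes.
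Let \((\xi,z)\) be an optimal solution.
For \(u\in[0,1)\), define
\[
x_a^u(t)=\max\{k:\xi_a(t,k)\ge1-u\}.
\]
By \eqref{lp:path}, this function grows in steps of \(0\) or \(1\), so it is a consistent profile.

\begin{lemma}\label{lem:quantile}
If \(j\) is long and \(u'-u\ge1-z_j\), then \(x_a^{u'}(d)-x_a^u(s)\ge p_j\).
If \(j\) is a cross job and \(u+u'<z_j\), then \(x_1^u(s_1)+x_2^{u'}(s_2)\le K-p_j\).
\end{lemma}
\begin{proof}
For a long job, \eqref{lp:long} with \(k=x^u_a(s)\) gives \(\xi_a(d,k+p_j)\ge z_j-u\ge1-u'\).
For a cross job, let \(k=x_1^u(s_1)\) and suppose that \(x_2^{u'}(s_2)\ge K-p_j+1-k\).
As \(\xi_2\) is nonincreasing in its second argument, \eqref{lp:cross} gives \(z_j\le2-(1-u)-(1-u')=u+u'\), a contradiction.
\end{proof}

Partition the positions \(0,\dots,T_a\) into \emph{parts}, namely the single checkpoints and the maximal runs between them.
For \(\theta\in\{1/2,1\}\), draw an independent uniform \(u\in[0,\theta)\) for each part, and use \(x_a^u\) on that part.
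All profiles \(x_a^u\) agree at the checkpoints, so the result is again a consistent profile.
Let \(R_a(\theta)\) be the corresponding random set of \(K_a\) slots.
Finally, let \(C_0\) consist of any \(\lfloor\eps K\rfloor\) slots of the core.
Each of the sets
\[
A_1=R_1(1)\cup C_0\cup L_2,\qquad
A_2=L_1\cup C_0\cup R_2(1),\qquad
A_3=R_1(\tfrac12)\cup C_0\cup R_2(\tfrac12)
\]
has exactly \(K\) slots.

\begin{lemma}\label{lem:five}
It holds that \(2\,\val(H)+\mathbb E[\val(A_1)+\val(A_2)+\val(A_3)]\ge3\bigl(S+\sum_jw_jz_j\bigr)\).
\end{lemma}
\begin{proof}
For each job, we bound the expected number of sets among \(H,H,A_1,A_2,A_3\) that complete it.

A short job completed by \(B_a\) is completed by both copies of \(H\) and by the set containing \(L_a\).
This gives \(3\).

Let \(j\) be a long job with window \((s,d]\) on side \(a\), and put \(\eta=1-z_j\).
The window contains a marked slot, so \(s\) and \(d\) lie in different parts and receive independent values \(u\) and \(u'\).
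By Lemma~\ref{lem:quantile}, the set \(R_a(\theta)\) completes \(j\) with probability at least
\[
\Pr[u'-u\ge\eta]=\tfrac12\max\{0,1-\eta/\theta\}^2\ge\tfrac12-\eta/\theta .
\]
The two copies of \(H\), the set \(A_a\) and the set \(A_3\) thus give at least \(2+(\frac12-\eta)+(\frac12-2\eta)=3z_j\).

Let \(j\) be a cross job with \(z_j>0\).
Lemma~\ref{lem:quantile} with \(u=u'=0\) shows that \(\underline x_1(s_1)+\underline x_2(s_2)\le K-p_j\).
By symmetry, assume \(\Delta_1(s_1)\ge\Delta_2(s_2)\).
\begin{itemize}
\item For \(A_2\), Lemma~\ref{lem:low} bounds the left-hand side of \eqref{eq:cross} by \(\underline x_1(s_1)-\Delta_1(s_1)+\underline x_2(s_2)+\Delta_2(s_2)\le K-p_j\).
So \(A_2\) always completes \(j\).
\item The profile of \(L_2\) is at most \(x_2^0\).
So \(A_1\) completes \(j\) whenever the value \(u\) drawn for \(s_1\) is less than \(z_j\).
This has probability \(z_j\).
\item In \(A_3\), the value drawn for \(s_2\) is less than \(1/2\).
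So \(A_3\) completes \(j\) whenever the value \(u\) drawn for \(s_1\) is less than \(z_j-1/2\).
This has probability at least \(2z_j-1\).
\end{itemize}
The sum is again at least \(3z_j\).
\end{proof}

\begin{theorem}\label{thm:qp}
For \(m=\infty\) and every fixed \(\eps>0\), there is a deterministic algorithm that uses at most \(K\) slots, achieves value at least \((3/5-\eps)\OPT\), and runs in time \((nK)^{O(\log K)}\), up to a factor polynomial in the input length.
\end{theorem}
\begin{proof}
There are \((nK)^{O(\log K)}\) guesses.
For each of them, the sets \(H,L_1,L_2\) and the linear program take time polynomial in \(K\) and the input length.
As \(u\) varies, \(x_a^u\) runs through at most \(TK+1\) profiles, and there are \(O(\log K)\) parts.
So all outcomes of \(A_1,A_2,A_3\) can be listed in time \((nK)^{O(\log K)}\).
We abandon a guess if some step cannot be carried out, and we return the best set with at most \(K\) slots that was found.

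For the correct guess, Lemma~\ref{lem:classes} gives \(S+\sum_jw_jz_j\ge(1-5\eps)(1-4\eps)\OPT\).
By Lemma~\ref{lem:five}, one of the listed sets or \(H\) has at least \(3/5\) of this value.
Rescaling \(\eps\) completes the proof.
\end{proof}

\section{Conclusion and Future Work}
With unbounded parallelism, the logarithmic loss for weighted throughput can be avoided, and so can the pseudo-polynomial running time.
The remaining constant loss is due to the exact budget, since \(\eps K\) additional slots suffice for a \((1-\eps)\)-approximation.

We have not determined the best constant.
Under the UGC and \(\mathrm P\ne\mathrm{NP}\), it lies between \(1/2\) and \(2/3\) for polynomial-time algorithms.
A natural next step is to reach \(3/5-\eps\) in polynomial time, which requires a replacement for the \(O(\log K)\) guessed slots.
Our algorithms also make no provision for a finite capacity \(m\), and we leave that case open.

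\end{document}
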